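\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\oD}{\overline D}
\newcommand{\hD}{\widehat D}
\newcommand{\oH}{\overline H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Localized eigenvectors recover the communities of degree-corrected stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a degree-corrected stochastic block model with heavy-tailed degrees, the leading eigenvectors of the adjacency matrix localize on the hubs and become orthogonal to the communities. This is usually taken to rule out spectral clustering. We determine the typical entries of these eigenvectors and find that they still have a block structure. For polynomially growing degrees, ordinary row-normalized spectral clustering on a few localized eigenvectors is consistent. For smaller degrees, two communities and a power law of exponent $\tau>3$, we find the sharp exponent of the number of leading eigenvectors that is needed. Two suffice above the degree
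$\exp\sqrt{2\frac{\tau-2}{\tau-1}\log(1/|\lambda|)\log n}$,
where $\lambda$ is the strength of the communities, and no bounded number suffices below it. The eigenvectors that a dangling subgraph creates in the normalized Laplacian have a block structure too.
\end{abstract}

\section{Introduction}
Spectral clustering represents each vertex of a network by its entries in a few leading eigenvectors and then groups the resulting points. Its standard test bed for networks with unequal degrees is the degree-corrected stochastic block model (DC-SBM) \cite{KN}. Consistency proofs in this model show that the leading eigenvectors are close to those of the expected matrix \cite{LR,Jin}.

When the degrees have a heavy tail, this closeness is false. The leading eigenvalues of the adjacency matrix are then produced by the stars around the vertices of highest degree \cite{MP,CLV}. Gulikers, Lelarge and Massouli\'e \cite[Theorem 4.1]{GLM} exhibited a DC-SBM whose leading eigenvectors converge to those of disjoint stars, and inferred that these eigenvectors are unlikely to reflect the communities. The same reasoning motivates regularization \cite{LLV,ZR} and the non-backtracking matrix \cite{Krz}.

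An experiment in \cite[Section 4.7]{GLM} points the other way. On the political blogs network, the top eigenvector of their degree-normalized matrix was concentrated on a few vertices. About half of its entries were below $10^{-9}$. Yet sorting the entries placed four blogs out of five on the correct side.

The contribution of this paper is to show that such behaviour is the rule in the DC-SBM, and to find where it stops. Consider an eigenvector localized at a hub. Its entry at a typical vertex $v$ is, to leading order, a multiple of the number of shortest paths from $v$ to the hub. This number is often large, and its mean depends on the community of $v$. We draw three consequences.
\begin{itemize}
\item For polynomially growing degrees, almost every entry equals the weight of its vertex times a number that depends only on its community. Spectral clustering is then consistent although the noise is polynomially larger than the signal in operator norm. A single eigenvector can be enough.
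\item For smaller degrees, down to $\log n$, we give matching upper and lower bounds on the exponent of the number of leading eigenvectors needed. A new sharp threshold appears, at a degree of order $\exp(c\sqrt{\log n})$.
\item The same block structure is present in the eigenvectors of the normalized Laplacian, and of the matrix of \cite{GLM}, that localize on a dangling subgraph.
\end{itemize}

Section 2 defines the model and Section 3 states the results. Section 4 compares them with earlier work. Section 5 states the main lemmas and derives the first theorem from them. Section 6 collects preliminaries, Section 7 contains the remaining proofs, and Section 8 lists open questions.

\section{Model and notations}
Each vertex $u\in V=\{1,\dots,n\}$ has a label $\sigma_u\in\{1,\dots,K\}$ and a weight $w_u\ge1$. Fix a symmetric $K\times K$ matrix $B$ with positive entries, and let $d=d(n)$ set the scale of the degrees. In the graph $G$, distinct vertices $u,v$ are joined independently with probability $\min(1,P_{uv})$, where
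\begin{equation}
P_{uv}=\frac{d\,w_uw_v}{n}B_{\sigma_u\sigma_v}.
\end{equation}
Let $A$ be the adjacency matrix and $\hD_u$ the degree of $u$. Put
\[
\omega=\max_uw_u,\qquad M_i=\frac1n\sum_uw_uB_{i\sigma_u},\qquad \oD_u=dw_uM_{\sigma_u},\qquad \nu_i=\frac1n\sum_{u:\sigma_u=i}w_u^2,
\]
and $Q=B\diag(\nu)$. Thus $\oD_u$ is essentially the expected degree of $u$.

We make three assumptions, for a fixed $\eps\in(0,1)$. The first is that the communities are large and the weights have slightly more than two moments:
\begin{equation}\label{A1}
\#\{u:\sigma_u=i\}\ge\eps n\quad\text{for all }i,\qquad \frac1n\sum_uw_u^{2+\eps}\le\frac1\eps .
\end{equation}
The second places the graph in the localized phase:
\begin{equation}\label{A2}
\log n\le d\le \omega n^{-\eps}.
\end{equation}
The third is that the vertices $1,\dots,k$, which we call the \emph{hubs}, have the largest expected degrees, without near ties. For some $k<n$ and $\delta=n^{-o(1)}$,
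\begin{equation}\label{A3}
\oD_j-\oD_u\ge\delta\,d\,\omega\qquad\text{for all }j\le k\text{ and }u>j .
\end{equation}
This forces $k=n^{o(1)}$, and $w_j=\omega n^{-o(1)}$ for $j\le k$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $A$. Let $\psi_1,\psi_2,\dots$ be corresponding orthonormal eigenvectors, with $\psi_j(j)\ge0$.

Our main example is the \emph{power-law model}. Here $w_u=(n/u)^\beta$ with $\beta=1/(\tau-1)\in(0,\frac12)$. The labels are independent, with a fixed positive law $\alpha$ such that $\sum_lB_{il}\alpha_l=1$ for all $i$. Put $\Phi=1/(1-2\beta)$. By Chebyshev's inequality, with probability $1-n^{-c}$,
\begin{equation}\label{means}
M_i=(1-\beta)^{-1}+O(n^{-c}),\qquad \nu_i=\alpha_i\Phi+O(n^{-c}).
\end{equation}
So for small $\eps$ and $\log n\le d\le n^{\beta-\eps}$, the three assumptions hold for every $k=n^{o(1)}$, with $\delta$ of order $k^{-2}$. The \emph{symmetric model} is the power-law model with uniform labels in $\{\pm1\}$ and $B_{\sigma\sigma'}=1+\lambda\sigma\sigma'$, where $0<|\lambda|<1$.

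The positive constants $c,C$ depend only on the fixed parameters and may change from line to line. Inequalities are meant for large $n$, and w.h.p.\ means with probability tending to one. A partition \emph{recovers the communities} if it agrees with them on all but $o(n)$ vertices, up to relabelling.

\section{Main results}
Under our assumptions, $\psi_j$ is within distance $n^{-c}$ of an eigenvector of a star centred at $j$ (Lemma \ref{lem:stars}). It is therefore asymptotically orthogonal to the indicator of each community. The first theorem describes its typical entries.

\begin{theorem}\label{thm:main}
Assume \eqref{A1}--\eqref{A3} and $d\ge n^\eps$. Let $j\le k$, and suppose that for an integer $\ell=\ell(n)$,
\begin{equation}\label{nonres}
w_jd^{\ell-1}\ll n\ll w_jd^{\ell}.
\end{equation}
Then w.h.p., for all but $o(n)$ vertices $v$,
\begin{equation}\label{far}
\psi_j(v)=(1+o(1))\,c_j\,w_v\,(Q^{\ell-1}B)_{\sigma_v\sigma_j},
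\qquad c_j=\frac{w_jd^\ell}{\sqrt2\,n\,\oD_j^{\,\ell/2}} .
\end{equation}
\end{theorem}

Condition \eqref{nonres} fails only when $n/w_j$ is within a constant factor of a power of $d$, along a subsequence. In the symmetric model, \eqref{far} says that $\psi_1(v)/\hD_v$ is proportional to $1+\lambda^\ell\sigma_1\sigma_v+o(1)$. So splitting $\psi_1(v)/\hD_v$ at its median recovers the communities. For general $B$ the usual algorithm works.

\medskip\noindent\textbf{Algorithm 1.} Input: $K$, and integers $J\ge0$ and $m\ge1$.
\begin{enumerate}
\item Assign to each vertex $v$ the vector $(\psi_{J+1}(v),\dots,\psi_{J+m}(v))$, scaled to unit length.
\item Cluster these vectors by a constant-factor approximation to $K$-means.
\end{enumerate}

\begin{corollary}\label{cor:alg}
Consider the power-law model with $n^\eps\le d\le n^{\beta-\eps}$. Assume that no two rows of $B$ are proportional, and fix $m$. If \eqref{nonres} holds for $j=1$, then Algorithm 1 with $J=0$ recovers the communities with probability at least $1-\sum_i(1-\alpha_i)^m-o(1)$. Without \eqref{nonres}, the same holds for a deterministic $J\in\{0,\lfloor\log n\rfloor\}$.
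\end{corollary}

The condition on $B$ is the identifiability condition (2.5) of \cite{GLM}. The matrix $B$ may be singular.

We turn to smaller degrees, in the symmetric model. Define $d_c$ and $\chi$ by
\begin{equation}
\log d_c=\sqrt{2(1-\beta)\log(1/|\lambda|)\log n},\qquad \chi=\frac{(\log d_c)^2}{\log d}.
\end{equation}
The number of eigenvectors needed will be $e^{(1+o(1))\chi}/d$, as long as this is large. The upper bound comes from pooling clipped ratios of eigenvectors. Let $f(x)=\max(-1,\min(1,d^2x))$.

\medskip\noindent\textbf{Algorithm 2.} Input: an integer $J$ and an even integer $m$.
\begin{enumerate}
\item For $v\in V$ and $q\le m/2$, put $Y_{vq}=f\big(\log|\psi_{J+2q-1}(v)/\psi_{J+2q}(v)|\big)$.
\item Let $\Gamma$ be the matrix $Y^TY/n$ with its diagonal set to zero. Compute a top unit eigenvector $\hat s$ of $\Gamma$.
\item Give $v$ the label $\sign(Y\hat s)_v$.
\end{enumerate}

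For the lower bound we read the eigenvectors with polynomial precision. Let $\tilde\psi_j(v)=\psi_j(v)\exp(n^{-c_0}U_{jv})$, where the $U_{jv}$ are independent and uniform on $[-1,1]$, and $c_0>0$ is a sufficiently small constant. Put $z_v=(\hD_v,\tilde\psi_1(v),\dots,\tilde\psi_k(v))$. An \emph{$m$-rule} is a Borel set $\mathcal R\subset\mathbb R^{k+1}$ that depends only on the degree and on at most $m$ other coordinates. It splits the vertices according to whether $z_v\in\mathcal R$.

\begin{theorem}\label{thm:sharp}
Consider the symmetric model with $\log n\le d=n^{o(1)}$. Fix $\eta>0$ and let $m=n^{o(1)}$.
\begin{enumerate}
\item[(a)] Suppose $m\to\infty$ and $md\ge e^{(1+\eta)\chi}$. Then Algorithm 2, with an explicit $J=n^{o(1)}$, recovers the communities w.h.p. This remains true with $\tilde\psi$ in place of $\psi$.
\item[(b)] Suppose $md\le e^{(1-\eta)\chi}$. Let $k=n^{o(1)}$, and let $\mathcal C$ be a deterministic countable class of $m$-rules of VC dimension $n^{o(1)}$. Then w.h.p.\ every rule in $\mathcal C$ misclassifies a fraction $\frac12-o(1)$ of the vertices.
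\item[(c)] If $d\ge d_c^{1+\eta}$, then w.h.p.\ the sign of $\psi_j-\psi_{j+1}$ recovers the communities for some $j=n^{o(1)}$. If $d\le d_c^{1-\eta}$, the conclusion of (b) holds for every fixed $m$.
\end{enumerate}
\end{theorem}

Part (b) is uniform over $\mathcal C$. The rule, and the $m$ eigenvectors it uses, may thus be chosen after seeing the graph and the labels. It covers $K$-means on raw rows, on normalized rows and on ratios, with arbitrary centres.

For the first two eigenvectors we obtain the exact limiting error.

\begin{proposition}\label{prop:two}
Consider the symmetric model with $\log n\le d=n^{o(1)}$. Suppose that $\mu=n^{\beta-1}\Phi^{\ell-1}d^\ell$ satisfies $1\ll\mu\ll d$, and that $\mu\lambda^{2\ell}\to s\in[0,\infty]$. Given $\sigma_1\ne\sigma_2$, the fraction of vertices misclassified by splitting $\psi_1/\psi_2$ at its median converges in probability to
\[
\int_0^1\mathbb P\Big(\mathcal N(0,1)>2\sqrt{s\,x^{-\beta}/(1+2^\beta)}\Big)\,dx .
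\]
\end{proposition}

The last theorem concerns the matrices $\hD^{-a}A\hD^{-a}$ with $a\in[\frac12,1]$ fixed, where $\hD$ is the diagonal matrix of degrees. The case $a=\frac12$ gives the normalized Laplacian, and $a=1$ gives the matrix $\widehat H$ of \cite{GLM}. Put $x_u=w_u^{1-a}M_{\sigma_u}^{-a}$ and $Q_a=B\diag\big(n^{-1}\sum_{\sigma_u=i}x_u^2\big)$.

\begin{theorem}\label{thm:dangling}
Assume \eqref{A1}, $n^\eps\le d\ll n/\omega$ and $d^{\ell-1}\ll n\ll d^\ell$. Let $o$ be a uniform vertex. The following holds w.h.p. Glue any connected graph to $G$ at the single vertex $o$. Let $\psi$ be any eigenvector of the matrix $\hD^{-a}A\hD^{-a}$ of the new graph that does not vanish identically on $V$. Write its eigenvalue as $zd^{1-2a}$, and suppose that $z$ is at distance at least $\eps$ from $0$ and from the eigenvalues of $Q_a$. Then there is $c_\psi\ne0$ such that, for all but $o(n)$ vertices $v\in V$,
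\[
\psi(v)=c_\psi\,x_v\Big[\big((I-Q_a/z)^{-1}Q_a^{\ell-1}B\big)_{\sigma_v\sigma_o}+o(1)\Big].
\]
\end{theorem}

\section{Discussion}
\subsection{Adjacency matrix}
Theorem 4.1 of \cite{GLM} is proved for weights that equal $w_1/u$ on a small set of vertices, all in one community, and equal $1$ elsewhere. Theorem \ref{thm:main} applies to such graphs. For instance, let $w_u=n^{1/4}/u$ for $u\le n^{1/20}$ and $d=n^{1/21}$, with two equal communities and $B_{\sigma\sigma'}=1+\lambda\sigma\sigma'$. Then $\ell=16$. The vector $\psi_1$ converges to the eigenvector of a star, and yet splitting its entries at their median recovers the communities.

Localization can even add information. In the symmetric model with $d\gg\omega$, the vector $\psi_1$ is close to $w/\|w\|$, which does not involve the labels. The factor $1+\lambda^\ell\sigma_1\sigma_v$ appears only after $\psi_1$ has localized.

\subsection{SCORE and row normalization}
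Algorithm 1 is the familiar row-normalized method, a version of which is analysed in \cite{LR}. The idea of taking ratios of eigenvectors is Jin's \cite{Jin}. Those analyses, and the entrywise ones of \cite{AFWZ,LWW}, treat the observed eigenvectors as perturbations of the population ones. Here $\|A-P\|\ge n^c\|P\|$. We know of no earlier consistency theorem for these algorithms in that regime. One difference from the classical setting is that $m$ should be somewhat larger than $K$, so that every community contains one of the hubs used.

\subsection{Laplacian and degree-normalized adjacency matrix}
Dangling subgraphs localize the eigenvectors of the Laplacian \cite{ZR}. In \cite{GLM}, the localization of $\widehat H$ is attributed to pairs of adjacent vertices of low degree. Attach such a pair to the symmetric model, as a path of length two. It creates an entry $\frac12$ in $\widehat H$, and the rest of the matrix has norm $O(1/d)$. The top eigenvector thus concentrates on the pair, and $z\to\infty$. By Theorem \ref{thm:dangling}, almost all its other entries are proportional to $1+\lambda^\ell\sigma_o\sigma_v+o(1)$. This is the two-level pattern seen in the experiment of \cite{GLM}. For the Laplacian, the entries are proportional to
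\[
\sqrt{w_v}\,\Big(\frac1{z-1}+\frac{\lambda^\ell\sigma_o\sigma_v}{z-\lambda}+o(1)\Big).
\]

\subsection{Localization and path counts}
Much is known about the Euclidean mass of localized eigenvectors: see \cite{ADK,HM} for Erd\H os--R\'enyi graphs and \cite{BK} for inhomogeneous ones. The entries studied here carry a vanishing part of that mass, and we need each of them up to a small relative error.

That path counts and graph distances reflect communities is also known \cite{Mas,AS,BB}. Our analysis of spheres follows the branching-process reasoning of those papers. The new point is that a localized eigenvector computes such counts, and that this determines exactly how much it reveals.

\subsection{Interpretation of the conditions}
A typical vertex has about $\mu$ shortest paths to a hub, with $\mu$ between $1$ and $d$. Its label changes this number by a factor $1\pm\lambda^\ell$, while the relative noise is $\mu^{-1/2}$. Each eigenvector therefore contributes a signal-to-noise ratio $\mu\lambda^{2\ell}$, which is at best about $de^{-\chi}$.

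For a fixed hub, $\log_d\mu$ sweeps through $(0,1)$ repeatedly as $d$ grows, once for each value of $\ell$. By Proposition \ref{prop:two}, the ratio $\psi_1/\psi_2$ succeeds when $\log_d\mu$ is above $(\log d_c/\log d)^2$ and fails when it is below. Its performance is not monotone in the degree.

Some restriction on the rules in Theorem \ref{thm:sharp}(b) is unavoidable, since an arbitrary set can fit any labelling of distinct points. The finite precision hides the lower-order digits of an entry, which involve longer paths. We also stress that $d_c$ is a threshold for the leading eigenvectors of $A$. Regularized and non-backtracking methods work at much smaller degrees.

\section{Outline of proof of the main theorems}
We assume \eqref{A1}--\eqref{A3} and condition on the labels. For $U\subset V$, let $A^U$ be the adjacency matrix of $G$ with $U$ deleted. The first lemma is a version of the star decomposition of \cite{MP,GLM}.

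\begin{lemma}\label{lem:stars}
With probability $1-O(1/n)$, we have $\hD_u\le Cdw_u$ for all $u$, and the following holds for all $j\le k$.
\begin{enumerate}
\item[(i)] $\theta_j=(1+O(n^{-c}))\oD_j^{1/2}$, and $\psi_j$ is within $n^{-c}$ of the top eigenvector of a star centred at $j$. In particular $\psi_j(j)=2^{-1/2}+O(n^{-c})$.
\item[(ii)] If $j\in U$ and $|U|\le\log^3n$, then $\|(\theta_j-A^U)^{-1}\|\le C\delta^{-1}(d\omega)^{-1/2}$.
\end{enumerate}
\end{lemma}

Call $r\ge1$ \emph{admissible} if $d^{r-1}\le n^{1-\eps/2}$, and put $\mu_r=\omega d^r/n$. Since $d\to\infty$, we have $C^r=n^{o(1)}$ for admissible $r$. Call $v$ \emph{ordinary} if $v>k$ and $w_v\le n^{c_*}$. The constant $c_*>0$ is taken so small that the factors $w_v$ and $w_v^2$ in the error bounds below are absorbed by $n^{-c}$. All but a fraction $n^{-c}$ of the vertices are ordinary.

All paths are self-avoiding. Let $S_r(v,j)$ be the number of paths of length $r$ from $v$ to $j$. Summing over the intermediate vertices gives
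\begin{equation}\label{first}
\E S_r(v,j)\le \frac{w_vw_jd^r}{n}(Q^{r-1}B)_{\sigma_v\sigma_j}.
\end{equation}
The next lemma says that the entries of $\psi_j$ count shortest paths.

\begin{lemma}\label{lem:entry}
Let $v$ be ordinary. With probability $1-n^{-c}$, for all $j\le k$ and all admissible $r\le\dist(v,j)$,
\[
\big|\theta_j^r\,\psi_j(v)/\psi_j(j)-S_r(v,j)\big|\le n^{-c}\mu_r .
\]
\end{lemma}

To count the paths, we explore from $v$ in the graph $G'$ obtained by deleting the hubs. Let $\partial_s(v)$ be the sphere of radius $s$ around $v$ in $G'$. Let $Z_s=Z_s(v)$ be the row vector whose $i$th entry is the total weight of the vertices of $\partial_s(v)$ with label $i$. We write $|\cdot|$ for the $\ell^1$ norm and put $p=1+\eps$.

\begin{lemma}\label{lem:sphere}
For all $v>k$ and $s\ge0$, we have $\E|Z_s|^p\le(w_v(Cd)^s)^p$. If $v$ is ordinary, $s\ge1$ and $s+1$ is admissible, then $Z_s=dZ_{s-1}Q+\xi_s-\zeta_s$, where
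\[
\E\xi_s=0,\qquad \E|\xi_s|\le w_v(Cd)^{s/p},\qquad \E|\zeta_s|\le n^{-c}d^s .
\]
\end{lemma}

The edges at the hubs are independent of $G'$, so the path counts are nearly Poisson. Their means are
\[
\Lambda_r(v,j)=\sum_{u\in\partial_{r-1}(v)}P_{ju}=\frac{dw_j}{n}(Z_{r-1}B)_{\sigma_j}.
\]

\begin{lemma}\label{lem:poisson}
On an enlarged probability space there are Poisson variables $\pi_{ju}$ of mean $P_{ju}$, for $j\le k<u$, independent of each other and of $G'$, such that for ordinary $v$ and admissible $r$,
\[
\E\Big|S_r(v,j)-\sum_{u\in\partial_{r-1}(v)}\pi_{ju}\Big|\le n^{-c}\mu_r .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Markov's inequality, it suffices to prove \eqref{far} in probability for a uniform vertex $v$. Its weight is bounded in probability. Also $\ell$ is bounded and admissible. By \eqref{first} and \eqref{nonres}, $\dist(v,j)\ge\ell$ w.h.p.

Iterating Lemma \ref{lem:sphere} gives $Z_{\ell-1}=w_vd^{\ell-1}(e_{\sigma_v}Q^{\ell-1}+o(1))$ in probability. Hence
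\[
\Lambda_\ell(v,j)=(1+o(1))\frac{w_vw_jd^\ell}{n}(Q^{\ell-1}B)_{\sigma_v\sigma_j}.
\]
This tends to infinity, and it is at least $n^{-o(1)}\mu_\ell$. By Lemma \ref{lem:poisson} and Poisson concentration, $S_\ell(v,j)/\Lambda_\ell(v,j)\to1$ in probability. Lemmas \ref{lem:entry} and \ref{lem:stars}(i) now give \eqref{far}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alg}]
For the last assertion, take $J=0$ if $\min_r|\log(w_1d^r/n)|\ge\frac\beta2\log\log n$, and $J=\lfloor\log n\rfloor$ otherwise. In the second case $\log(w_1/w_{J+1})=\beta\log\log n+o(1)$. So in every case \eqref{nonres} holds for all $J<j\le J+m$ with one value of $\ell$, and the corresponding $c_j$ are of the same order.

With the stated probability, these $m$ hubs meet every community. With $N=\diag(\nu)$ we have $Q^{\ell-1}B=N^{-1/2}(N^{1/2}BN^{1/2})^\ell N^{-1/2}$. This symmetric matrix has the same kernel as $B$, so no two of its rows are proportional. By \eqref{far} and compactness, all but $o(n)$ of the normalized rows lie within $o(1)$ of $K$ points, one for each community, at mutual distances at least $c$. The optimal $K$-means cost is thus $o(n)$. Any solution of cost $o(n)$ has a centre within $o(1)$ of each of these points, and so recovers the communities.
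\end{proof}

For Theorem \ref{thm:sharp} we need the joint law of many entries. Consider the symmetric model with $d=n^{o(1)}$, where the labels are again random. Let $k,t=n^{o(1)}$. Let $v_1,\dots,v_t$ be independent uniform vertices of $G'$, and let $\mathcal G$ be generated by them, the labels and $G'$. Put $c_1=(1-|\lambda|)/8$, and let $\rho$ be the least integer with $w_k(c_1d)^\rho\ge n\log^2n$. Then $\rho$ is admissible and $\mu_\rho=n^{o(1)}$.

\begin{lemma}\label{lem:joint}
There are variables $N_r(i,j)$, for $r\le\rho$, $i\le t$ and $j\le k$, which given $\mathcal G$ are independent and Poisson with means $\Lambda_r(v_i,j)$, and which have the following property. With probability $1-n^{-c}$, for all $i$ and $j$, some $N_r(i,j)$ is non-zero, and the first such $r$ satisfies
\begin{equation}\label{repr}
\psi_j(v_i)=(1+O(n^{-c}))\,2^{-1/2}\Big(\frac{dw_j}{1-\beta}\Big)^{-r/2}N_r(i,j).
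\end{equation}
\end{lemma}

\section{Algebraic preliminaries}
We use a truncated form of the self-avoiding walk expansion of the resolvent, a standard tool for random Schr\"odinger operators \cite{AW}.

\begin{lemma}\label{lem:saw}
Let $A\psi=\theta\psi$ with $\theta>0$. Fix a vertex $j$ and an integer $L$. Suppose that $R^U=(\theta-A^U)^{-1}$ has norm at most $g$ whenever $j\in U$ and $|U|\le L+1$. For $v\ne j$, let $\mathcal P_r$ be the set of paths $\gamma=(\gamma_0,\dots,\gamma_r)$ from $v$ to $j$. Then
\[
\psi(v)=\psi(j)\Big[\sum_{r=1}^L\theta^{-r}\sum_{\gamma\in\mathcal P_r}\prod_{i=0}^{r-1}(1+e_{\gamma,i})+\mathrm{Rem}\Big].
\]
Here $|e_{\gamma,i}|\le g\hD_{\gamma_i}/\theta$, and $|\mathrm{Rem}|$ is at most $\sqrt n\,g^{L+1}$ times the number of paths of length $L$ starting at $v$.
\end{lemma}

\begin{proof}
Put $h^U(u)=\sum_{y\notin U}R^U_{uy}A_{yj}$. The eigenvalue equation outside $j$ gives $\psi(v)=\psi(j)h^{\{j\}}(v)$. For $y\neq u$, the Schur complement formula gives $R^U_{uy}=R^U_{uu}\sum_xA_{ux}R^{U\cup\{u\}}_{xy}$. Hence
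\[
h^U(u)=R^U_{uu}\Big(A_{uj}+\sum_{x\notin U,\ x\sim u}h^{U\cup\{u\}}(x)\Big).
\]
Apply this $L$ times, and bound the unfinished terms using $|R^U_{uu}|\le g$ and $|h^U|\le g\sqrt n$. Finally, $\theta R^U=I+A^U/\theta+A^UR^UA^U/\theta$. Since $A$ has zero diagonal, $|\theta R^U_{uu}-1|\le g\hD_u/\theta$.
\end{proof}

Besides the inequalities of Weyl, Davis--Kahan and Bernstein, we use three known results.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] \cite[Corollary 3.12 and Remark 3.13]{BvH} Let $X$ be a symmetric $n\times n$ matrix with independent centred entries bounded by $1$. If $\sum_v\E X_{uv}^2\le s^2$ for all $u$, then $\|X\|\le C(s+\sqrt{\log n})$ with probability at least $1-1/n$.
\item[(ii)] \cite{vBE} For independent centred real variables and $1\le p\le2$, we have $\E|\sum X_i|^p\le2\sum\E|X_i|^p$.
\item[(iii)] \cite[Section 8.3]{Ver} Let $\mathcal C$ be a countable class of sets of VC dimension $\mathsf v\ge1$. Let $(z_i,s_i)$, $i\le t$, be independent pairs of a point and a sign, not necessarily identically distributed. Then
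\[
\E\sup_{\mathcal R\in\mathcal C}\Big|\frac1t\sum_i\big(s_i\one_{\mathcal R}(z_i)-\E s_i\one_{\mathcal R}(z_i)\big)\Big|\le C\sqrt{\mathsf v/t}.
\]
\end{enumerate}
\end{lemma}

\section{Proofs}
Note that \eqref{A1} and \eqref{A2} give $n^\eps\le\omega\le C\sqrt n$ and $d\omega\le Cn^{1-\eps}$.

\begin{proof}[Proof of Lemma \ref{lem:stars}]
The degree bound follows from Bernstein's inequality, as $d\ge\log n$. Put $T=\omega n^{-\eps/2}\ge dn^{\eps/2}$. Call $u$ heavy if $w_u>T$ and light otherwise. The hubs are heavy, and the heavy vertices have total weight at most $CnT^{-1-\eps}$.

Let $A^\star$ consist of the edges between heavy and light vertices whose light end has exactly one heavy neighbour. This is a union of disjoint stars with heavy centres. We bound the other edges in two groups.

The edges with both ends light or both ends heavy form a graph with expected degrees at most $CdT$. Its expected adjacency matrix has norm at most $\|P\|\le Cd$. By Lemma \ref{lem:known}(i), its adjacency matrix has norm at most $C\sqrt{dT}\le n^{-c}\sqrt{d\omega}$.

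For heavy $h$, let $X_h$ be the number of paths $h,u,h'$ with $u$ light and $h'$ heavy. Then $\E X_h\le Cd^2\omega T^{-1-\eps}\le Cd\omega T^{-\eps}$. The contributions of different $u$ are independent. With probability $1-O(1/n)$, every light vertex has at most $Cd$ heavy neighbours. Applying Bernstein's inequality to the contributions truncated at $Cd$, we get
\[
\max_hX_h\le C(d\omega T^{-\eps}+d\log n)\le n^{-c}d\omega .
\]
Let $F$ be the heavy-by-light matrix of the remaining edges. Row $h$ of $FF^T$ sums to at most $2X_h$. Altogether,
\begin{equation}\label{starnorm}
\|A-A^\star\|\le n^{-c}\sqrt{d\omega}.
\end{equation}

The expected number of light neighbours of $h$ differs from $\oD_h$ only through vertices of weight above $\min(T,cn/(d\omega))\ge n^c$. By \eqref{A1}, Bernstein's inequality and the bound on $X_h$, the star at $h$ has $\oD_h+O(n^{-c}d\omega)$ leaves. A star with $D$ leaves has non-zero eigenvalues $\pm\sqrt D$. By \eqref{A3}, the $j$th largest eigenvalue of $A^\star$ therefore belongs to the star at $j$, and it is at distance at least $c\delta\sqrt{d\omega}$ from all the others. Part (i) follows from \eqref{starnorm} and the inequalities of Weyl and Davis--Kahan.

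Deleting $U$ destroys the star at $j$. Every other star is destroyed or loses at most $|U|$ leaves. The bound \eqref{starnorm} passes to principal submatrices. So the spectrum of $A^U$ is at distance at least $c\delta\sqrt{d\omega}$ from $\theta_j$, which is (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entry}]
Work on the event of Lemma \ref{lem:stars}, and apply Lemma \ref{lem:saw} with $L=\lceil\log^2n\rceil$. We have $dn^{\eps/3}\le\theta_j\le n$ and $g\le n^{-\eps/3}/d$. Also $|e_{\gamma,i}|\le\kappa w_{\gamma_i}/\omega$ for a deterministic $\kappa=n^{o(1)}$. For $\gamma\in\mathcal P_s$, put $b(\gamma)=\prod_{i<s}(1+\kappa w_{\gamma_i}/\omega)$. If $r\le\dist(v,j)$, there is no path shorter than $r$, so the error in the lemma is at most
\begin{equation}\label{err}
\sum_{\gamma\in\mathcal P_r}(b(\gamma)-1)+\sum_{s>r}(dn^{\eps/3})^{r-s}\sum_{\gamma\in\mathcal P_s}b(\gamma)+n^{r+1}(dn^{\eps/3})^{-L}\,\Pi_L,
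\end{equation}
where $\Pi_L$ is the number of paths of length $L$ from $v$.

By \eqref{A1}, $n^{-1}\sum_uw_u^2\cdot\kappa w_u/\omega\le C\kappa\omega^{-\eps}\le n^{-c}$. Summing over intermediate vertices therefore gives
\[
\E\sum_{\gamma\in\mathcal P_s}b(\gamma)\le w_vC^s\mu_s,\qquad
\E\sum_{\gamma\in\mathcal P_r}(b(\gamma)-1)\le rn^{-c}w_vC^r\mu_r,\qquad
\E\Pi_L\le w_v(Cd)^L .
\]
Since $\mu_s=d^{s-r}\mu_r$ and $r\le\log n$, the expectation of \eqref{err} is at most $n^{-c}\mu_r$. Conclude by Markov's inequality and a union bound over the $n^{o(1)}$ pairs $(j,r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
Condition on the spheres of radius at most $s$. Let $\mathcal X$ be their union together with the hubs. Each $u\notin\mathcal X$ joins $\partial_{s+1}$ independently, with a probability $q_u$ that satisfies
\[
y_u-y_u^p\le1-e^{-y_u}\le q_u\le y_u,\qquad\text{where } y_u=\frac{dw_u}{n}(Z_sB)_{\sigma_u}.
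\]
Note that $\sum_{\sigma_u=i}w_uy_u=d(Z_sQ)_i$. Let $\xi_{s+1}$ be $Z_{s+1}$ minus its conditional mean. Let $\zeta_{s+1}$ be $dZ_sQ$ minus that mean, so that $\zeta_{s+1}\ge0$. In particular $\E|Z_s|\le w_v(Cd)^s$. By Lemma \ref{lem:known}(ii) and \eqref{A1},
\begin{equation}\label{pmom}
\E|\xi_{s+1}|^p\le C\,\E\sum_uw_u^py_u\le Cd\,\E|Z_s| .
\end{equation}
This gives the bound on $\xi$. Since $|Z_{s+1}|\le Cd|Z_s|+|\xi_{s+1}|$, it also gives the bound on $\E|Z_s|^p$, by induction.

H\"older's inequality gives $n^{-1}\sum_{u\in\mathcal X}w_u^2\le C(|\mathcal X|/n)^{\eps/3}$. Hence
\[
|\zeta_{s+1}|\le\sum_uw_uy_u^p+\sum_{u\in\mathcal X}w_uy_u
\le Cd|Z_s|\Big[\Big(\frac{d|Z_s|}{n}\Big)^{\eps}+\Big(\frac{|\mathcal X|}{n}\Big)^{\eps/3}\Big].
\]
We have $|\mathcal X|\le k+\sum_{s'\le s}|Z_{s'}|$. When $d^{s+1}\le n^{1-\eps/2}$, the $p$th moment bound shows that the expectation is at most $n^{o(1)}w_v^2d^{s+1}n^{-\eps^2/6}$.
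\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Couple the variables so that $\pi_{ju}\ge1$ implies $A_{ju}=1$. Then $\E|A_{ju}-\pi_{ju}|\le2(P_{ju}-1+e^{-P_{ju}})\le2P_{ju}^p$. Let $S'$ and $N$ be the sums of $A_{ju}$ and of $\pi_{ju}$ over $u\in\partial_{r-1}(v)$. Using the second inequality of \eqref{pmom},
\[
\E|S'-N|\le2(Cd\omega/n)^p\,\E\sum_{u\in\partial_{r-1}}w_u^p\le2(Cd\omega/n)^pw_v^p(Cd)^{r-1}\le n^{-c}\mu_r .
\]
Each edge counted by $S'$ ends a path of length $r$ from $v$ to $j$, so $S_r\ge S'$. Therefore
\[
\E|S_r-N|\le\E S_r-\E N+2\E|S'-N| .
\]
By Lemma \ref{lem:sphere}, $\E N=\E\Lambda_r(v,j)$ is within $n^{-c}\mu_r$ of the right side of \eqref{first}. This completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:joint}]
Let $\mathcal B(u)$ be the ball of radius $\rho-1$ around $u$ in $G'$. Define $N_r(i,j)$ as the sum in Lemma \ref{lem:poisson} for $v=v_i$, with one change. If $u$ lies in more than one of the balls $\mathcal B(v_i)$, use a fresh copy of $\pi_{ju}$ for each $i$. The resulting variables have the required law.

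Since $|\mathcal B(u)|^2\le n^{1-\eps}|\mathcal B(u)|^p$, Lemma \ref{lem:sphere} and \eqref{A1} give
\[
\E\sum_{u\in\mathcal B(v_1)\cap\mathcal B(v_2)}w_u\le\frac C{n^2}\sum_uw_u\,\E|\mathcal B(u)|^2\le n^{o(1)}d^{\rho-1}\Big(\frac{d^{\rho-1}}{n}\Big)^\eps .
\]
The probability that the change alters any sum is at most $Ckt^2d\omega/n$ times this quantity, hence at most $n^{-c}$. Since $\mu_\rho=n^{o(1)}$ and the counts are integers, Lemma \ref{lem:poisson} shows that $S_r(v_i,j)=N_r(i,j)$ for all $r,i,j$, with probability $1-n^{-c}$.

Next we show that $|\partial_s(v_i)|\ge(c_1d)^s$ for all $s<\rho$, with probability $1-n^{-c}$. By Markov's inequality, we may assume that at least $n/2$ vertices remain unexplored. If the bound holds for $s$, the conditional mean of $|\partial_{s+1}|$ is then at least $2(c_1d)^{s+1}$. So the bound fails for $s+1$ with probability at most $e^{-cd}\le n^{-c}$.

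It follows that $\Lambda_\rho(v_i,j)\ge\log^2n$, so that all $N_\rho(i,j)$ are positive with probability $1-n^{-c}$. The first non-zero index is then $\dist(v_i,j)$. Now \eqref{repr} follows from Lemmas \ref{lem:stars} and \ref{lem:entry} and from \eqref{means}.
\end{proof}

\subsection{The sharp threshold}
We work in the setting of Lemma \ref{lem:joint}. Put $W_s=Z_s(+)+Z_s(-)$ and $X_s=Z_s(+)-Z_s(-)$, so that
\begin{equation}\label{Lam}
\Lambda_r(v,j)=\frac{dw_j}{n}\big(W_{r-1}+\lambda\sigma_jX_{r-1}\big).
\end{equation}
By Lemma \ref{lem:sphere} and \eqref{means}, the $s$th increments of $W_s/(\Phi d)^s$ and of $X_s/(\lambda\Phi d)^s$ have absolute mean at most $w_v(Cd^{-\eps/p})^s+n^{-c}$. Let $s_0=\lfloor\frac15\log_dn\rfloor$. Put $W_s^0=W_s$ for $s\le s_0$, and $W^0_s=(\Phi d)^{s-s_0}W_{s_0}$ for $s>s_0$.

Sum the increments, first over all $s$ and then over $s>s_0$. By Markov's inequality, a uniform vertex is w.h.p.\ \emph{typical}, in the following sense: $w_v\le(\log d)^{1/4}$ and, uniformly in $s<\rho$,
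\begin{equation}\label{typ}
W_s=(1+o(1))w_v(\Phi d)^s,\quad X_s=(1+o(1))\sigma_vw_v(\lambda\Phi d)^s,\quad W_s=(1+O(n^{-c}))W_s^0 .
\end{equation}
Whether $v_i$ is typical is determined by $\mathcal G$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
\emph{Choice of $J$.} Put $\Delta=\log d+\log_dn=o(\log n)$. Call a quantity \emph{negligible} if it is $O(e^{-C\Delta})$ for every constant $C$. Let $J$ be the least integer above $m\exp\sqrt{\Delta\log n}$ for which some integer $\ell$ gives
\[
\mu:=\frac{w_J\Phi^{\ell-1}d^\ell}{n}\in\Big[\frac{d}{2\sqrt{\log d}},\ \frac{d}{\sqrt{\log d}}\Big].
\]
Such a $J$ is reached before the weight has dropped by a factor $2\Phi d$. Hence $J=n^{o(1)}$, $\ell=(1+o(1))(1-\beta)\log_dn$ and $\lambda^{2\ell}=e^{-(1+o(1))\chi}$.

Put $y_*=\min(1,\sqrt\mu|\lambda|^\ell)$. Then $my_*^2\to\infty$. Indeed, if $\chi\le\frac12\log d$ then $y_*=1$, and otherwise $m\mu\lambda^{2\ell}\ge e^{\eta\chi/2}/(2\sqrt{\log d})\to\infty$. Moreover $y_*\ge e^{-O(\Delta)}$, while $m/J$ and $n^{-c}$ are negligible. We apply Lemma \ref{lem:joint} with $k=J+m$ and $t=J$.

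\emph{An idealized array.} For $J<j\le k$, replace $w_j$ by $w_J$ in \eqref{Lam}. Since $\E\sum_{r\le\rho}\Lambda_r(v_i,j)\le e^{O(\Delta)}$, each sequence $(N_r(i,j))_r$ can be coupled to its new version so that they differ with negligible probability. For two sequences $N,N'$, put $F(N,N')=f(\log(N_r/N'_r))$, where $r$ is the first index with $N_r+N'_r>0$. Put $F=0$ if there is no such index. The function $F$ is antisymmetric.

Let $\tilde Y_{iq}$ be the value of $F$ on the new sequences of $v_i$ for the hubs $J+2q-1$ and $J+2q$. We claim that $\E|Y_{v_iq}-\tilde Y_{iq}|$ is negligible. If the two sequences start at the same index, then by \eqref{repr} the arguments of $f$ differ by $O(\rho/J+n^{-c})$, and $f$ is $d^2$-Lipschitz. If they start at different indices, both values are the same sign, because the counts are below $n^{\beta/4}$ with probability $1-n^{-c}$. Using $\tilde\psi$ adds only a negligible error.

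Put $s_q=(\sigma_{J+2q-1}-\sigma_{J+2q})/2$. Given $\mathcal G$, the $\tilde Y_{iq}$ are independent, and antisymmetry gives $\E[\tilde Y_{iq}\mid\mathcal G]=s_qy_i$. Here $y_i$ is the conditional mean of $F$ when the first hub has label $+$ and the second has label $-$.

\emph{The bias.} We claim that for typical $v_i$,
\begin{equation}\label{bias}
\sigma_{v_i}\sign(\lambda^\ell)\,y_i\ge cy_* .
\end{equation}
Let $\Lambda_r^\pm$ be the two sequences of means. The event that some count of index below $\ell$ is non-zero has probability $O(w_{v_i}\mu/d)=o(1)$. On it, $F$ depends only on those counts. Exchanging the two sequences shows that its contribution to $y_i$ is, in absolute value, at most
\[
2\sum_{r<\ell}|\Lambda_r^+-\Lambda_r^-|\le Cw_{v_i}\frac\mu d|\lambda|^{\ell-1}=o(y_*).
\]
All counts of index at most $\ell$ vanish with probability at most $e^{-\mu}$. This is $o(y_*)$, since $d\ge\log n$ gives $\mu\gg\ell$.

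There remains the index $\ell$. Given $N_\ell+N'_\ell=M\ge1$, the count $N_\ell$ is binomial with parameters $M$ and $(1+h)/2$. By \eqref{typ}, $h=(1+o(1))\lambda^\ell\sigma_{v_i}$. The conditional mean of $F$ always has the sign of $h$. For $M\le d^2$ we have $F=\sign(2N_\ell-M)$. The mean of this sign increases with $h$, with slope at least $c\sqrt M$ for $|h|\le c/\sqrt M$. Its modulus is therefore at least $c\min(1,|h|\sqrt M)$. Since $\mu\le M\le d^2$ with probability $1-o(1)$, \eqref{bias} follows.

\emph{The algorithm.} Put $\bar y=t^{-1}\sum_iy_i^2$. W.h.p.\ $\bar y\ge cy_*^2$ and $\|s\|^2\ge m/5$. For $q\neq q'$, compare $\Gamma_{qq'}$ first with its average over the sample, then with the same average for $\tilde Y$, and then with the conditional mean $\bar ys_qs_{q'}$. Each step has negligible mean absolute error.

So w.h.p.\ $\Gamma$ differs from $\bar y(ss^T-\diag(s_q^2))$ by a negligible multiple of $m$ in Frobenius norm. The latter matrix has top eigenvector $s$ and spectral gap at least $cmy_*^2$. By Davis--Kahan, $\|\hat s-s/\|s\|\|$ is negligible for one choice of the sign of $\hat s$. Chebyshev's inequality now gives, in probability,
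\[
(Y\hat s)_{v_1}=\|s\|\,y_1+O(1)+o(\sqrt m\,y_*).
\]
By \eqref{bias} and $my_*^2\to\infty$, this has the sign of $\lambda^\ell\sigma_{v_1}$ w.h.p. As $v_1$ is uniform, only $o(n)$ vertices are misclassified.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Since $\sum_v\sigma_v=o(n)$, we must show that $n^{-1}\sum_v\sigma_v\one_{\mathcal R}(z_v)\to0$ in probability, uniformly in $\mathcal R\in\mathcal C$. Take $t=n^{o(1)}$ much larger than the VC dimension. By Lemma \ref{lem:known}(iii), it suffices to treat the average over $v_1,\dots,v_t$.

\emph{Reduction to Poisson laws.} Build an idealized row for $v_i$ from its degree in $G'$ and from \eqref{repr} without the error factor, and perturb it as in the definition of $\tilde\psi$. An entry is set to zero if all its counts vanish. W.h.p.\ the $v_i$ are distinct and have no hub as a neighbour. A relative change of $O(n^{-c})$ in an entry changes the law of its perturbation by $O(n^{c_0-c})$ in total variation. For small $c_0$, the true and idealized rows can thus be coupled to agree w.h.p.

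Given $\mathcal G$, the idealized rows are independent. Call their laws $\mathsf P_i$. By Lemma \ref{lem:known}(iii) again, it suffices to bound $t^{-1}\sum_i\sigma_{v_i}\mathsf P_i(\mathcal R)$.

\emph{Removing the labels.} Define $\mathsf P_i^0$ like $\mathsf P_i$, but with means $\Lambda_r^0=dw_jW_{r-1}^0/n$. Let $v_i$ be typical. By \eqref{Lam} and \eqref{typ}, $\Lambda_r/\Lambda_r^0=1+O(|\lambda|^r+n^{-c})$.

For a hub $j$, let $\rho_j\le\rho$ be the first $r$ with $\Lambda_r^0\ge\log^2n$. Then $\Lambda^0_{\rho_j}\le Cd\log^2n$ and $\lambda^{2\rho_j}=e^{-(1+o(1))\chi}$, uniformly in $j\le k$. Under either law, the $j$th entry is determined by the counts of index at most $\rho_j$, except with probability $e^{-c\log^2n}$.

The squared Hellinger distance between Poisson laws of means $\Lambda$ and $\Lambda^0$ is at most $(\Lambda-\Lambda^0)^2/\Lambda^0$, and it is subadditive over products. For the counts of any $m$ hubs, it is therefore at most
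\[
Cm\max_j\sum_{r\le\rho_j}\Lambda_r^0(\lambda^{2r}+n^{-c})\le Cmd\log^2n\,\big(e^{-(1+o(1))\chi}+n^{-c}\big).
\]
The hypothesis forces $\log d\le\chi$, hence $\chi\ge c\sqrt{\log n}$. So the bound tends to zero. Thus $\mathsf P_i(\mathcal R)-\mathsf P_i^0(\mathcal R)=o(1)$, uniformly over all $m$-rules. Only $o(t)$ of the $v_i$ are atypical, so it remains to bound $t^{-1}\sum_i\sigma_{v_i}\mathsf P_i^0(\mathcal R)$.

\emph{Small balls carry no information.} This step is the usual local argument, as in \cite{MNS}. Let $I$ be the set of vertices at distance less than $s_0$ from the sample in $G'$. Reveal the sample and the edges of $G'$ that meet $I$, but no labels. This determines all the $\mathsf P_i^0$. By first moment bounds, w.h.p.\ the $t$ balls of radius $s_0$ are disjoint and have total weight at most $n^{1/4}$.

Consider the likelihood of such an outcome, as a function of the labels in the balls. A vertex $u$ of $G'$ outside the balls contributes $\prod_{x\in I}(1-P_{xu})$. Averaged over $\sigma_u$, this is $1-b_u+O(b_u^2)$, where $b_u=dw_u\sum_{x\in I}w_x/n$ does not depend on the labels and $\sum_ub_u^2=o(1)$. The non-edges inside the union of the balls contribute $1+o(1)$. So the posterior law of the labels in the balls is proportional to
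\[
(1+o(1))\prod_{\text{revealed edges }xy}(1+\lambda\sigma_x\sigma_y).
\]
The product is unchanged when all labels in one ball are flipped. Hence, given what was revealed, $(\sigma_{v_i})_{i\le t}$ is within $o(1)$ of uniform in total variation.

For uniform signs, draw independent points from the laws $\mathsf P_i^0$. Jensen's inequality and Lemma \ref{lem:known}(iii) show that $\sup_{\mathcal R}|t^{-1}\sum_i\sigma_{v_i}\mathsf P_i^0(\mathcal R)|$ has mean $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
If $d\ge d_c^{1+\eta}$, then $\chi\le(1+\eta)^{-2}\log d$. Run the proof of (a) with $m=2\lceil\log n\rceil$. Now $\mu\lambda^{2\ell}\to\infty$, so $|h|\sqrt M\to\infty$ and the left side of \eqref{bias} tends to $1$. W.h.p.\ some $s_q$ is non-zero. For the first such $q$, the sign of $Y_{vq}$ recovers the communities. By \eqref{repr}, for all but $o(n)$ vertices this is the sign of $\psi_{J+2q-1}(v)-\psi_{J+2q}(v)$. If $d\le d_c^{1-\eta}$, then $\log d\le(1-\eta)^2\chi$, and (b) applies.
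\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Apply Lemma \ref{lem:joint} with $k=2$ and $t=\lceil\log n\rceil$. Since $1\ll\mu\ll d$, the first non-zero index of a sampled vertex $v$ is w.h.p.\ $\ell$, for both hubs. By \eqref{Lam} and \eqref{typ}, the two means are asymptotic to $\mu w_v$ and $2^{-\beta}\mu w_v$. The logarithm of their ratio is $\beta\log2+(2+o(1))\lambda^\ell\sigma_1\sigma_v$. By \eqref{repr} and the Poisson central limit theorem, there is a deterministic $b_n$ with
\[
\sqrt\mu\Big(\log\frac{\psi_1(v)}{\psi_2(v)}-b_n\Big)=(2+o(1))\sqrt\mu\,\lambda^\ell\sigma_1\sigma_v+\sqrt{\frac{1+2^\beta}{w_v}}\,\mathcal N_v+o(1).
\]
Here the $\mathcal N_v$ are standard normal and independent across the sample, given $\mathcal G$. The weight $w_v$ converges in law to $x^{-\beta}$, with $x$ uniform on $(0,1)$.

For $s<\infty$, this identifies the limiting empirical law of the left side in each community. The mixture of the two laws is symmetric with a positive density, so the median tends to zero and the formula follows. For $s=\infty$, the threshold $b_n$ recovers the communities. Both have size $n/2+o(n)$, so the median does too.
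\end{proof}

\subsection{Dangling subgraphs}
\begin{proof}[Proof of Theorem \ref{thm:dangling}]
Let $H=d^{2a-1}\hD^{-a}A\hD^{-a}$, computed in $G$ itself. Let $\oH_{uv}=x_ux_vB_{\sigma_u\sigma_v}/n$. Then $\oH_{uv}\le C\sqrt{w_uw_v}/n$ and $\|\oH\|_F=O(1)$. The non-zero eigenvalues of $\oH$ are those of $Q_a$.

Since $d\ge n^\eps$ and $d\omega\ll n$, w.h.p.\ $\hD_u=(1+o(1))\oD_u$ for all $u$. Write $H=\oH+\mathcal E+\mathcal W$, where $\mathcal W=d^{2a-1}\hD^{-a}(A-\E A)\hD^{-a}$. Lemma \ref{lem:known}(i), applied to the entries $(A_{uv}-\E A_{uv})/\sqrt{w_uw_v}$, gives $\|\mathcal W\|\le C/\sqrt d$. We have $\mathcal E_{uv}=o(\oH_{uv})$ unless $u=v$ or $P_{uv}>1$. Those entries contribute $O(d/n)$ to $\|\mathcal E\|_F^2$. Hence $\|\mathcal E\|_F=o(1)$.

Expand $H^\ell$ into words in $\oH$, $\mathcal E$ and $\mathcal W$. The word $\mathcal W^\ell$ has Frobenius norm at most $\sqrt n(C/\sqrt d)^\ell=o(1)$. Every other word except $\oH^\ell$ contains $\mathcal E$, or contains both $\oH$ and $\mathcal W$, so its Frobenius norm is $o(1)$ too. As $o$ is uniform, w.h.p.
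\[
\|(H^\ell-\oH^\ell)e_o\|=o(n^{-1/2}),\qquad \|\oH^\ell e_o\|=O(x_on^{-1/2}).
\]
For all allowed $z$, the matrix $(I-\oH/z)^{-1}$ has bounded norm, and $(I-H/z)^{-1}$ is within $o(1)$ of it. Hence, for all but $o(n)$ vertices $v$,
\begin{equation}\label{green}
\big((I-H/z)^{-1}H^\ell\big)_{vo}=\frac{x_vx_o}{n}\Big[\big((I-Q_a/z)^{-1}Q_a^{\ell-1}B\big)_{\sigma_v\sigma_o}+o(1)\Big].
\end{equation}

Gluing changes the degree of no vertex of $V$ except $o$. Restrict $\psi$ to $V$, and multiply its entry at $o$ by the $a$th power of the ratio of the old to the new degree of $o$. The resulting vector $\psi'\neq0$ satisfies $(H\psi')_u=z\psi'_u$ for all $u\ne o$. It is therefore a non-zero multiple of
\[
(I-H/z)^{-1}e_o=\sum_{r<\ell}(H/z)^re_o+z^{-\ell}(I-H/z)^{-1}H^\ell e_o .
\]
The sum is supported on the ball of radius $\ell-1$ around $o$, whose expected size is $O(d^{\ell-1})=o(n)$. Outside this ball, \eqref{green} gives the result.
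\end{proof}

\section{Future research}
\subsection{Infinite variance}
Assumption \eqref{A1} excludes the exponents $\tau\le3$. Shortest paths then run through other very heavy vertices, and their number need not concentrate. We do not know what the leading eigenvectors reveal in that case.

\subsection{Ties and many defects}
Assumption \eqref{A3} attaches each eigenvector to one hub, and Theorem \ref{thm:dangling} treats one dangling subgraph. Real networks contain many identical dangling trees, whose eigenvectors can mix. A full account of the political blogs experiment would have to control the cancellations between them.

\begin{thebibliography}{99}\small
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{AS} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
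\bibitem{AW} M. Aizenman and S. Warzel. \emph{Random Operators}. American Mathematical Society, 2015.
\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles. Localized phase for the Erd\H os--R\'enyi graph. arXiv:2305.16294.
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{BvH} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
\bibitem{BB} S. Bhattacharyya and P. Bickel. Community detection in networks using graph distance. arXiv:1401.3915.
\bibitem{BK} T. Buc-d'Alch\'e and A. Knowles. Semilocalization for inhomogeneous random graphs. arXiv:2604.11682.
\bibitem{CLV} F. Chung, L. Lu and V. Vu. Spectra of random graphs with given expected degrees. \emph{PNAS} 100, 2003.
\bibitem{GLM} L. Gulikers, M. Lelarge and L. Massouli\'e. A spectral method for community detection in moderately-sparse degree-corrected stochastic block models. arXiv:1506.08621.
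\bibitem{HM} E. Hiesmayr and T. McKenzie. The spectral edge of constant degree Erd\H os--R\'enyi graphs. Preprint, 2023.
\bibitem{Jin} J. Jin. Fast community detection by SCORE. \emph{Ann. Statist.} 43, 2015.
\bibitem{KN} B. Karrer and M. Newman. Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83, 2011.
\bibitem{Krz} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang. Spectral redemption in clustering sparse networks. \emph{PNAS} 110, 2013.
\bibitem{LLV} C. Le, E. Levina and R. Vershynin. Concentration of random graphs and application to community detection. arXiv:1801.08724.
\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem{LWW} F. Liu, K. Wang and W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
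\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{MP} M. Mihail and C. Papadimitriou. On the eigenvalue power law. \emph{RANDOM}, 2002.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZR} Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. \emph{NeurIPS}, 2018.
\end{thebibliography}
\end{document}
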